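# A Short Proof of Edahl's Bounds on the Number of Active Cells in Branch-and-Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Edahl bounded the number of cells left active by a branch-and-bound algorithm applied to a positive definite quadratic, with cells of equal size and the objective evaluated at their centers. He obtained two-sided bounds for Lipschitz lower-bounding functions, and bounds independent of the cell size for gradient and $r^2$ lower-bounding functions. All of these are proved here, with the same constants, by one short argument. The simplification comes from estimating the outermost point of an active cell instead of its center.

## 1. Introduction

Consider the problem

$$\min_{x\in S} f(x),$$

where $S\subseteq\mathbb R^n$ and the minimizer lies in the interior of $S$. A branch-and-bound algorithm covers $S$ with cells, discards those whose lower bound rules out an improvement, and divides the rest. Its cost depends on how many cells remain active as they become small.

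Edahl [3, Theorems 12–14] estimated this number for a positive definite quadratic $f$ and three classes of lower-bounding function. His proof has two stages. A separate argument for each class confines the centers of the active cells to an ellipsoid. A counting lemma then bounds the number of centers in an ellipsoid by comparing volumes, as in Gauss's circle problem. Five lemmas are used (Lemmas 11 and 15–18 of [3]).

The accumulation of cells near a minimizer is now called the cluster problem. Du and Kearfott [2] studied it for interval bounds, Neumaier [5] gave a volume estimate, and Wechsung, Schaber and Barton [6] refined the analysis. Munos [4] and Bachoc, Cesari and Gerchinovitz [1] count cells by packing their representative points into sets of near-optimal points. These works allow more general objectives and give bounds of other forms. We know of no proof of Edahl's bounds, with his constants, other than his own.

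Here we estimate a single quantity: the greatest distance from the minimizer to a point of an active cell. It bounds $f$ on the cell from below and the gradient from above, and it is also the radius that the volume comparison needs. Each class of lower-bounding function then takes one line. No counting lemma is needed, no quadratic inequality has to be factored, and the active region need not be shown feasible. The volume comparison, the estimate of the best function value, and the covering argument for the lower bound are Edahl's. They are proved again below, and no result of [3] is assumed.

Section 2 describes the algorithm, and Section 3 gives the theorem and its proof. Section 4 shows that the upper bounds are attained in one dimension. The Appendix, on which the theorem does not depend, accounts for cells discarded in earlier iterations.

## 2. Branch-and-Bound Algorithm

The setting is that of [3].

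### 2.1. Partitioning and Branching

Fix a vector $\alpha\in\mathbb R^n$ with positive entries.

**Definition 1:** For $\delta>0$, the *$\delta\alpha$-cell* with center $y$ is

$$R(y,\delta\alpha)=\{x:\ |x^i-y^i|\le\delta\alpha^i,\ i=1,\dots,n\}.$$

It has radius $r(R)=\delta B$ and volume $\delta^nC$, where $B=\|\alpha\|_2$ and $C=2^n\prod_i\alpha^i$. A *$\delta\alpha$-cell partitioning* of a set is a family of such cells that have disjoint interiors and cover the set.

Branching bisects every edge of a cell. This produces $2^n$ cells and halves $\delta$.

### 2.2. Lower-Bounding Functions

A lower-bounding function assigns to a cell $R$ a number $F(R)\le\min_R f$. This inequality will be used only for cells containing the minimizer.

**Definition 2:** Let $y$ denote the center of $R$, and let $L$, $K$, $Q$ be positive constants. The *Lipschitz*, *gradient* and *$r^2$* conditions on $F$ are, respectively,

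$$
\begin{aligned}
\text{(a)}\quad &F(R)=f(y)-L\,r(R),\\
\text{(b)}\quad &F(R)\ge f(y)-K\,r(R)\max_{x\in R}\|\nabla f(x)\|_2,\\
\text{(c)}\quad &F(R)\ge \min_{x\in R}f(x)-Q\,r(R)^2 .
\end{aligned}
$$

In [3], an $r^2$ lower bound is the minimum over $R$ of a function lying between $f-Q\,r(R)^2$ and $f$, so it satisfies (c). As in the proofs of [3], the relevant condition is taken to hold on every cell being counted.

**Definition 3:** Given the best function value $f^*$ found so far, a cell is *active* if $F(R)<f^*$ and inactive if $F(R)>f^*$. Ties may be decided either way.

### 2.3. Algorithm

**Step 1.** Take a $\delta\alpha$-cell partitioning of $S$ as the list of cells, and put $f^*=\infty$.

**Step 2.** Evaluate $f$ at the center of each listed cell, and let $f^*$ be the least value seen so far. Discard the inactive cells.

**Step 3.** Unless the required accuracy has been reached, branch on every remaining cell, halve $\delta$, and return to Step 2.

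Evaluation at the centers is implicit in the proofs of [3]. Section 4 shows that the bounds can fail for other sample points.

## 3. Convergence Rate

Let $f(x)=x^tMx$ with $M$ symmetric and positive definite, and let $0\in S$. Then $\|x\|_M=\sqrt{f(x)}$ is a norm.

**Definition 4:** Let $E^\gamma=\{x:\|x\|_M\le\gamma\}$, and put

$$A=\operatorname{vol}E^1,\qquad D=\max_{u\in R(0,\alpha)}\|u\|_M,\qquad L^0=\max_{x\in E^1}\|\nabla f(x)\|_2 .$$

By scaling, $E^\gamma$ has volume $A\gamma^n$, every point of a cell is within $M$-distance $\delta D$ of its center, and $\|\nabla f(x)\|_2\le L^0\|x\|_M$.

After Step 2 of any iteration,

$$0\le f^*\le\delta^2D^2. \tag{1}$$

Indeed, if a cell just examined contains $0$, then $f\le\delta^2D^2$ at its center. Otherwise some cell $R$ containing $0$ was discarded earlier, and $f^*\le F(R)\le f(0)=0$.

The three parts of the following theorem correspond to Theorems 12, 13 and 14 of [3]. We write $s_+=\max(s,0)$.

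**Theorem 5:** Let $f(x)=x^tMx$ be as above, and let $P$ be any $\delta\alpha$-cell partitioning of $\mathbb R^n$. Suppose that $f^*$ satisfies (1), as it does after any iteration. Under condition (a), (b) or (c) of Definition 2, respectively, the number $N$ of active cells of $P$ satisfies

$$
\begin{aligned}
\text{(a)}\quad &\frac AC\Big(\sqrt{BL/\delta}-D\Big)_+^n\ \le\ N\ \le\ \frac AC\Big(\sqrt{BL/\delta+D^2}+D\Big)^n,\\
\text{(b)}\quad &N\le\frac AC\big(KBL^0+2D\big)^n,\\
\text{(c)}\quad &N\le\frac AC\Big(2D+\sqrt{D^2+QB^2}\Big)^n .
\end{aligned}
$$

**Proof:** Each upper bound has the form $(A/C)t^n$ with $t\ge2D$. It suffices to show that every active cell lies in $E^{\delta t}$, since comparing volumes then gives $N\delta^nC\le A(\delta t)^n$.

Let $R$ be active, with center $y$, and define $m$ by

$$\max_{x\in R}\|x\|_M=\delta m .$$

We must show that $m\le t$, so we may assume $m>2D$. By the triangle inequality, $\|y\|_M\ge\delta(m-D)$ and $\|x\|_M\ge\delta(m-2D)$ for all $x\in R$. Also $\|\nabla f\|_2\le\delta L^0m$ on $R$. Insert these in Definition 2, use $F(R)\le f^*\le\delta^2D^2$, and divide by $\delta^2$:

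$$
\begin{aligned}
\text{(a)}\quad (m-D)^2&\le D^2+BL/\delta,\\
\text{(b)}\quad (m-D)^2&\le D^2+KBL^0m,\\
\text{(c)}\quad (m-2D)^2&\le D^2+QB^2 .
\end{aligned}
$$

In (a) and (c), take square roots. In (b), cancel $D^2$ and divide by $m$. In each case the result is $m\le t$.

For the lower bound in (a), let $s=(\sqrt{BL/\delta}-D)_+$. If $\|x\|_M<\delta s$, the center $y$ of any cell $R$ containing $x$ has $\|y\|_M<\sqrt{\delta BL}$. Hence $F(R)=f(y)-\delta BL<0\le f^*$. The active cells therefore cover the interior of $E^{\delta s}$, and $N\delta^nC\ge A(\delta s)^n$. Q.E.D.

Edahl states (a) without the positive part, but with $S=E^\gamma$ for some $\gamma>0$ and the additional hypotheses

$$L\ge\gamma L^0,\qquad \delta\le\frac{\gamma^2}{BL+2\gamma D}. \tag{2}$$

Under (2) the two statements agree. To see this, take $u\in R(0,\alpha)$ with $\|u\|_M=D$. Then $2D^2=u^t\nabla f(u)\le BL^0D$, so

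$$BL\ \ge\ 2\gamma D\ \ge\ 4\delta D^2, \tag{3}$$

and $\sqrt{BL/\delta}-D$ is positive. Since (2) persists when $\delta$ is halved, this applies to all later iterations as well.

The convergence rates follow at once. In case (a), $N\sim(A/C)(BL/\delta)^{n/2}$ as $\delta\to0$, so the count grows asymptotically by a factor $2^{n/2}$ per iteration. In cases (b) and (c) it stays bounded.

## 4. One-Dimensional Examples

Take $n=1$, $f(x)=x^2$ and $\alpha=\delta=1$, so that $A=C=L^0=2$ and $B=D=1$. Use the cells $[2j,2j+2]$, $j\in\mathbb Z$, for which $f^*=1$.

Define $F$ by equality in (a), (b) or (c), with $L=8$, $K=1$ or $Q=3$. Each upper bound in Theorem 5 is then $4$. In each case $F<0$ on $[0,2]$, while on $[2,4]$ the three values are

$$9-8,\qquad 9-1\cdot 8,\qquad 4-3,$$

all equal to $f^*$. If ties are kept, these two cells and their reflections are active, and all three bounds are attained. If ties are discarded, an arbitrarily small increase in $L$, $K$ or $Q$ again gives four active cells.

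Now suppose that the first iteration evaluates $f$ at the endpoint of each cell farthest from $0$, instead of at the center. Then $f^*=4$. With equality in (c) and $Q=1$, the same four cells are active, whereas the bound in (c) is $2+\sqrt2<4$. Thus the sample points cannot be arbitrary.

## 5. Conclusion

For a positive definite quadratic, Edahl's three upper bounds are three estimates of how far an active cell can reach from the minimizer. Once that distance is taken as the unknown, each estimate follows directly from the definition of the lower-bounding function. The dimension enters only through the comparison of volumes.

## I. Appendix: Discarded Cells

Theorem 5, like the theorems of [3], counts active cells in a partitioning of the whole space. The algorithm stores only cells whose ancestors were all kept. The upper bounds apply to these cells as well, because their proof does not require the cells to cover anything. The following supplement shows that the lower bound also applies when (2) holds from the start.

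**Lemma 6:** Let $f$ be as in Section 3, let $S=E^\gamma$, and let $F$ satisfy (a). Suppose that (2) holds for the initial value $\delta_0$ of $\delta$. Then after Step 2 of every iteration the list contains at least $(A/C)(\sqrt{BL/\delta}-D)^n$ cells.

**Proof:** Put $\varphi(\delta)=\sqrt{\delta BL}-\delta D$. On $(0,\delta_0]$, (3) gives $\varphi>0$ and $\varphi'=\tfrac12\sqrt{BL/\delta}-D\ge0$, while (2) gives $\varphi<\gamma$.

Let $\|x\|_M<\varphi(\delta)$. Then $x\in S$, so the initial list covers $x$. For each $\delta'\in[\delta,\delta_0]$ we have $\|x\|_M<\varphi(\delta')$. By the last paragraph of the proof of Theorem 5, every $\delta'\alpha$-cell containing $x$ has $F<0$ and so is not discarded. The current list therefore covers the interior of $E^{\varphi(\delta)}$, and comparing volumes gives the bound. Q.E.D.

## REFERENCES

[1] Bachoc, F., Cesari, T., and Gerchinovitz, S.
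Instance-Dependent Bounds for Zeroth-order Lipschitz Optimization with Error Certificates.
arXiv:2102.01977, 2021.

[2] Du, K., and Kearfott, R.B.
The Cluster Problem in Multivariate Global Optimization.
*Journal of Global Optimization* 5(3):253–265, 1994.

[3] Edahl, R.
*On the Convergence Rate of a Branch-and-Bound Algorithm for Unconstrained Problems.*
Report EDRC 05-45-89, Engineering Design Research Center, Carnegie Mellon University, 1989.

[4] Munos, R.
Optimistic Optimization of a Deterministic Function without the Knowledge of its Smoothness.
*Advances in Neural Information Processing Systems* 24:783–791, 2011.

[5] Neumaier, A.
Complete Search in Continuous Global Optimization and Constraint Satisfaction.
*Acta Numerica* 13:271–369, 2004.

[6] Wechsung, A., Schaber, S.D., and Barton, P.I.
The Cluster Problem Revisited.
*Journal of Global Optimization* 58(3):429–438, 2014.
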